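# The step sizes needed by proximal point methods with truncated resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider deterministic proximal point methods in a separable infinite-dimensional Hilbert space. The methods compute only finitely many coordinates, or other linear functionals, of each resolvent, and are not told the size of the part they discard. We determine the sets $\Lambda$ of step sizes for which some such method converges for every operator of a given class that has a zero. For maximal monotone operators, and already for gradients of smooth convex functions, $\Lambda$ must be unbounded. For affine operators the condition is $\sum_{\beta\in\Lambda}\beta=\infty$, and for bounded affine operators it is that $\Lambda$ be infinite. If the bounded linear part is self-adjoint, two step sizes are necessary and sufficient; if it is skew-adjoint, one is enough. Each condition yields strong convergence to the zero nearest to a given point. When it fails, no method converges even weakly for all operators of the class with a unique zero. In particular, with bounded step sizes, no deterministic rule based on truncated data can ensure convergence of the algorithm studied by Boikanyo and Moroşanu, even when the truncation errors tend to zero in norm.

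**Keywords** Proximal point algorithm · Monotone operator · Truncation error · Step size · Strong convergence · Lower bound

## 1 Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space with an orthonormal basis $\{h_i\}_{i\ge1}$, and $Q_m$ is the orthogonal projection onto the span of $h_1,\dots,h_m$. For a maximal monotone operator $A$ on $H$ and a step size $\beta>0$, we write $J_\beta=J_\beta^A=(I+\beta A)^{-1}$. The set $F=A^{-1}(0)$ is always assumed nonempty, and $P_F$ is the metric projection onto it. Standard facts on resolvents and Moreau envelopes can be found in [2].

Boikanyo and Moroşanu [4] studied the following algorithm, which goes back to Kamimura and Takahashi [6] and Xu [14]:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n,\qquad n\ge0. \tag{1}$$
They proved that $x_n\to P_Fu$ if $\beta_n\to\infty$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Thus any errors tending to zero can be handled by choosing $\alpha_n$ in terms of $\|e_n\|$. They regarded this dependence as numerically acceptable, and asked whether bounded step sizes could be used as well. Yao and Shahzad [15] gave a positive answer, and Wang and Cui [13] showed that $\beta_n\to\infty$ can be replaced by $\liminf\beta_n>0$. These results still tie the parameters to the size of the errors, as does the recent treatment of bounded errors in [7].

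Strong and weak convergence differ only in infinite dimension, and there one kind of error is unavoidable: only finitely many coordinates of $J_{\beta_n}x_n$ can be computed. The algorithm then reads
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Q_{m_n}J_{\beta_n}x_n, \tag{2}$$
which is (1) with
$$e_n=-(1-\alpha_n)(I-Q_{m_n})J_{\beta_n}x_n. \tag{3}$$
Now $\|e_n\|$ is the norm of precisely the part that has not been computed.

The aim of this paper is to decide when one can do without this norm. We allow every deterministic method that takes finitely many linear measurements of resolvents between consecutive iterates. We show that such a method can converge for all maximal monotone operators if and only if unbounded step sizes are available. Hence, under this information, the question of [4] has a negative answer (see Sect. 3). For affine operators, resolvents with different step sizes carry information about one another's discarded parts. This leads to four weaker conditions, each exact for its class.

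The closest negative results known to us concern linear equations. Bakushinskii [1] showed that an ill-posed equation cannot be regularized without knowledge of the noise level. There the noise is arbitrary, whereas here all measurements are exact and the method decides what to discard. Seidman [11] showed that one particular discretization, least squares projection, may diverge for exact data. Ben-Artzi et al. [3] showed that general invertible systems in $\ell^2$ cannot be solved from their matrix entries by a single limit; monotonicity and step sizes play no role in that result. Our Lemma 2 is a diagonal argument of the type used in [3], combined with the device, familiar from [10], of hiding changes in directions orthogonal to all earlier queries. We also use classical rational interpolation [12] and the triangular model of Livšic [8]. The necessary and sufficient conditions of Theorem 1 appear to be new.

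## 2 Main result

Let $\Lambda\subset(0,\infty)$ be a nonempty set of admissible step sizes. A *measurement* of $A$ is a number $\langle J_\gamma^Az,v\rangle$ with $\gamma\in\Lambda$ and $z,v\in H$. A *$\Lambda$-method* is a sequence of arbitrary maps $\Psi_n:\mathbb R^n\to\Lambda\times H\times H\times H$, $n\geq 0$. Its *run* on $A$ is given by
$$(\gamma_n,z_n,v_n,x_n)=\Psi_n(r_0,\dots,r_{n-1}),\qquad r_n=\langle J^A_{\gamma_n}z_n,v_n\rangle ,$$
and the $x_n$ are its *outputs*. No continuity or computability is required. Any deterministic procedure that takes finitely many measurements between consecutive iterates has this form, once each iterate is repeated until the next is ready.

Two runs *agree up to time $N$* if they have the same $r_0,\dots,r_{N-1}$. They then have the same outputs $x_0,\dots,x_N$.

We recall a result of Bruck and Moroşanu.

**Lemma 1** [5, 9]. *If $A$ is maximal monotone and $F\ne\emptyset$, then $J_tu\to P_Fu$ strongly as $t\to\infty$, for every $u\in H$.*

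Our examples are orthogonal direct sums. Suppose that $H=\bigoplus H_k$, that $A_k$ is maximal monotone on $H_k$ with a zero $q_k$, and that $\sum\|q_k\|^2<\infty$. Since $\|J_\beta^{A_k}z_k-q_k\|\le\|z_k-q_k\|$, the blockwise resolvent maps $H$ into $H$. By Minty's theorem $\bigoplus A_k$ is therefore maximal monotone, and $\sum q_k$ is one of its zeros.

Let $M\ge1$ and $0<\eta\le1$. An *$(M,\eta)$-decoy* for $\Lambda$ consists of a maximal monotone operator $S$ on $\mathbb R$ whose only zero is $M$, together with a *replacement* $S'$ for each nonempty finite set $\Lambda_0\subset\Lambda$. The replacement is a maximal monotone operator on some Euclidean space $\mathbb R\times\mathbb R^N$. It must have exactly one zero, of norm at most $\eta$, and satisfy
$$\text{the first coordinate of }J^{S'}_\beta(s,0)\text{ equals }J^S_\beta s\qquad(s\in\mathbb R,\ \beta\in\Lambda_0). \tag{4}$$

**Lemma 2** *Let $\sigma\in\{0,1\}$, and let a $(k,2^{-k})$-decoy $S_k$ for $\Lambda$ be given for each $k\ge1$. For every $\Lambda$-method there is an operator on $H$ of one of the forms*
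$$A=S_1'\oplus\dots\oplus S_{k-1}'\oplus S_k\oplus\sigma I,\qquad A=\Big(\bigoplus_{k\ge1}S_k'\Big)\oplus\sigma I, \tag{5}$$
*where $S_j'$ is a replacement of $S_j$, such that the outputs do not converge weakly to a zero of $A$. If $\sigma=1$, then $A$ has exactly one zero.*

*Proof* The last assertion is clear. We may assume that the outputs converge weakly to a zero for every operator of the first form.

We construct integers $0=n_0<n_1<\cdots$, mutually orthogonal finite-dimensional subspaces $E_1,E_2,\dots$, and replacements $S_k'$ acting on $E_k$. Write $A_k=S_1'\oplus\dots\oplus S_k'\oplus\sigma I$, with $A_0=\sigma I$.

Suppose that $A_{k-1}$ and $n_{k-1}$ are given. Choose a unit vector $f_k$ orthogonal to $E_1,\dots,E_{k-1}$ and to the vectors $v_n$, $n<n_{k-1}$, of the run on $A_{k-1}$. Obtain $\widetilde A_k$ from $A_{k-1}$ by letting $S_k$ act on $\mathbb Rf_k$ in place of $\sigma I$. The resolvents of these two operators differ only in their $f_k$-components, so their runs agree up to time $n_{k-1}$. Every zero of $\widetilde A_k$ has $f_k$-coordinate $k$. Hence the run on $\widetilde A_k$ satisfies, for some $n_k>n_{k-1}$,
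$$\langle x_{n_k},f_k\rangle>k/2. \tag{6}$$

In this run let $\Lambda_0=\{\gamma_n:n<n_k\}$, and take the corresponding replacement $S_k'$ on $\mathbb R\times\mathbb R^N$. Choose an $N$-dimensional subspace $G_k$ orthogonal to $E_1,\dots,E_{k-1}$, to $f_k$, and to all $z_n,v_n$ with $n<n_k$. Identify $E_k=\mathbb Rf_k\oplus G_k$ with $\mathbb R\times\mathbb R^N$. This defines $A_k$.

Both $A_k$ and $\widetilde A_k$ split along $E_k\oplus E_k^\perp$, and they coincide on $E_k^\perp$. For $n<n_k$, neither $z_n$ nor $v_n$ has a component in $G_k$. By (4), the runs on $A_k$ and $\widetilde A_k$ agree up to time $n_k$. This completes the induction.

Let $A$ be the resulting operator of the second form, and fix $k$. Every vector $J^A_\gamma z-J_\gamma^{A_k}z$ lies in $\bigoplus_{j>k}E_j$. By construction, this space is orthogonal to the vectors $v_n$, $n<n_k$, of the run on $A_k$. The runs on $A$ and $A_k$ therefore agree up to time $n_k$. So (6) holds for every $k$ in the run on $A$, and its outputs are unbounded. □

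Call $A$ *affine* if its graph is an affine subspace of $H\times H$. The sum $\sum_{\beta\in\Lambda}\beta$ is understood as the supremum of its finite partial sums. Each class in the following table consists of maximal monotone operators with $F\neq\emptyset$.

| | Class $\mathcal K$ | Condition on $\Lambda$ |
|---|---|---|
| 1 | $Ax=Bx-b$, with $B$ bounded, linear and skew-adjoint | at least one element |
| 2 | $Ax=Bx-b$, with $B$ bounded, linear and self-adjoint | at least two elements |
| 3 | $Ax=Bx-b$, with $B$ bounded and linear | infinitely many elements |
| 4 | all affine operators | $\sum_{\beta\in\Lambda}\beta=\infty$ |
| 5 | gradients of convex functions that have a 1-Lipschitz gradient, or any larger class | $\sup\Lambda=\infty$ |

**Theorem 1** *For each row of the table, the following statements are equivalent.*

(i) *$\Lambda$ satisfies the condition of that row.*

(ii) *For every $u\in H$ there is a $\Lambda$-method whose outputs converge strongly to $P_Fu$ for all $A\in\mathcal K$.*

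(iii) *There is a $\Lambda$-method whose outputs converge weakly to the zero of $A$ for all $A\in\mathcal K$ with exactly one zero.*

*Proof* Clearly (ii) implies (iii). In Steps 1–3 we show that (i) implies (ii), writing $q=P_Fu$. In Steps 4–6 we show that (iii) fails when (i) does; for row 1 there is nothing to show.

*Step 1: Sufficiency of unbounded step sizes.* If $y_n\to q$, then $Q_ny_n\to q$, because
$$\|Q_ny_n-q\|\le\|y_n-q\|+\|(I-Q_n)q\|. \tag{7}$$
If $\Lambda$ is unbounded, choose $t_n\in\Lambda$ with $t_n\to\infty$ and output $Q_nJ_{t_n}u$, which takes $n$ measurements. By Lemma 1 and (7), this proves (ii) for every class.

In the next two steps $\Lambda$ is bounded and $A$ is affine. Then $B=\{(x-q,y):(x,y)\in A\}$ is a linear maximal monotone relation; in rows 1–3 it is the operator $B$ of the table. Its resolvents $R_\beta=J_\beta^B$ are linear, and $J_\beta z=q+R_\beta(z-q)$. In particular, for $\beta\in\Lambda$ the number $\langle R_\beta z,v\rangle=\langle J_\beta z,v\rangle-\langle J_\beta0,v\rangle$ is available from two measurements. The resolvent identity takes the form
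$$(t-\beta)R_tR_\beta=tR_t-\beta R_\beta\qquad(t,\beta>0). \tag{8}$$

*Step 2: Sufficiency in rows 3 and 4.* Take $t>\sup\Lambda$, distinct $\beta_1,\dots,\beta_N\in\Lambda$, and $\tau_1,\dots,\tau_N>0$. Put
$$C_j=R_{\beta_j}+\frac{\tau_j}{\beta_j}(R_{\beta_j}-I),\qquad \kappa_j=\frac{t-\beta_j}{t+\tau_j},\qquad\kappa=\prod_{j=1}^N\kappa_j .$$
By (8), $\kappa_jR_tC_j-R_t$ is a multiple of $R_{\beta_j}$. Also by (8), for $i\ne j$ the operator $R_{\beta_i}C_j$ is a linear combination of $R_{\beta_i}$ and $R_{\beta_j}$. The coefficients do not depend on $B$. Induction on $N$ thus gives numbers $c_j$, independent of $B$, such that
$$\kappa R_tC_1\cdots C_N=R_t-\sum_{j=1}^Nc_jR_{\beta_j}.$$
The case $B=0$ shows that $\kappa+\sum c_j=1$. Therefore the vector $y=\kappa u+\sum c_jJ_{\beta_j}u$ satisfies $J_tu-y=\kappa(R_tC_1\cdots C_N-I)(u-q)$, and so
$$\|J_tu-y\|\le\kappa\Big(1+\prod_{j=1}^N\|C_j\|\Big)\|u-q\|. \tag{9}$$
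We apply this with $t=n$, for each integer $n>\sup\Lambda$, and call the resulting vector $y_n$.

In row 4, choose the $\beta_j$ with $\sum\beta_j\ge n^2$, and let $\tau_j=\beta_j$. Then $C_j=2R_{\beta_j}-I$ is nonexpansive, and $\kappa\le\prod(1-\beta_j/n)\le e^{-n}$.

In row 3, choose any $N=n^4$ distinct step sizes, and let $\tau_j=n^{-2}$. Then $C_j=(I-n^{-2}B)R_{\beta_j}$. Monotonicity of $B$ gives $\|I-n^{-2}B\|^2\le1+n^{-4}\|B\|^2$. Hence
$$\prod_j\|C_j\|\le e^{\|B\|^2/2},\qquad\kappa\le(1+n^{-3})^{-n^4}\to0 .$$

In both cases (9) and Lemma 1 give $y_n\to q$. The vector $Q_ny_n$ is computed from finitely many measurements, and it converges to $q$ by (7).

*Step 3: Sufficiency in rows 1 and 2.* Fix $\beta\in\Lambda$; in row 2 choose it so that $\beta<\gamma$ for some $\gamma\in\Lambda$. Write $R=R_\beta$. We first find a quantity $\mathcal E(v,w)$, computable from finitely many measurements, such that for some constant $c$,
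$$\|w-R^*v\|^2\le\mathcal E(v,w)\le c\,\|w-R^*v\|^2\qquad(v,w\in H). \tag{10}$$

In row 1 we have $R^*=(I-\beta B)^{-1}$, so $R+R^*=2RR^*$. We may take
$$\mathcal E(v,w)=\|w\|^2-2\langle Rw,v\rangle+\langle Rv,v\rangle=\|w-R^*v\|^2 .$$

In row 2 we have $R^*=R$. Put $K=I+\frac{\gamma-\beta}{\beta}R_\gamma$. This operator commutes with $R$ and satisfies $I\le K\le\frac\gamma\beta I$. By (8), $KR=\frac\gamma\beta R_\gamma$. Thus (10) holds for $\mathcal E(v,w)=\langle K(w-Rv),w-Rv\rangle$. Using (8) again,
$$\mathcal E(v,w)=\langle Kw,w\rangle-\frac{2\gamma}{\beta}\langle R_\gamma v,w\rangle+\frac{\gamma}{\beta(\gamma-\beta)}\big\langle(\gamma R_\gamma-\beta R_\beta)v,v\big\rangle ,$$
and every term on the right is available from measurements.

The coordinates $\langle R^*v,h_i\rangle=\langle Rh_i,v\rangle$ are also available. Given $v$ and $\varepsilon>0$, increase $m$ until $\mathcal E(v,Q_mR^*v)\le\varepsilon^2$. By (10) this search terminates, and it yields a vector within $\varepsilon$ of $R^*v$.

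In round $n$, use the search to compute, for each $i\le n$, vectors $w_{i,0},\dots,w_{i,n-1}$ with $w_{i,0}=h_i$ and $\|w_{i,j+1}-R^*w_{i,j}\|\le n^{-3}$. Since $\|R\|\le1$, their sum $w_i$ satisfies
$$\Big\|w_i-\sum_{j<n}(R^*)^jh_i\Big\|\le\frac1n .$$
Let $d=J_\beta u-u$, and output $\xi_n=Q_nu+\sum_{i\le n}\langle d,w_i\rangle h_i$, which takes $n$ further measurements. As $J_\beta^nu-u=\sum_{j<n}R^jd$, we obtain
$$\|\xi_n-Q_nJ_\beta^nu\|\le n^{-1/2}\|d\| .$$

By (7), it remains to check that $J_\beta^nu-q=R^n(u-q)\to0$. Firm nonexpansiveness gives $\sum_n\|R^n(I-R)y\|^2\le\|y\|^2$ for all $y$. Hence $R^n\to0$ pointwise on the closure of the range of $I-R$. Since $R$ is normal, this closure is $\ker(I-R)^\perp=(F-q)^\perp$, which contains $u-q$.

*Step 4: Necessity in row 2.* Let $\Lambda=\{\beta\}$. Given $M$ and $\eta$, choose $0<\theta<\min\{1/4,\ \eta^2/(2M^2)\}$, and put
$$T=\begin{pmatrix}\theta&\theta M/\eta\\ \theta M/\eta&1/2\end{pmatrix},\qquad p=(0,\eta).$$
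The matrix $T$ is positive definite, with trace less than $3/4$. Define
$$Ss=\frac{\theta(s-M)}{\beta(1-\theta)},\qquad S'x=\frac1\beta\,T(I-T)^{-1}(x-p).$$
Their linear parts are symmetric and positive definite, with norm at most $3/\beta$. Their only zeros are $M$ and $p$, respectively. Moreover,
$$J^S_\beta s=s-\theta(s-M),\qquad J^{S'}_\beta x=x-T(x-p),$$
from which (4) follows. So we have an $(M,\eta)$-decoy.

The operators (5) built from these decoys belong to the class of row 2. Lemma 2 with $\sigma=1$ shows that (iii) fails.

*Step 5: Necessity in rows 3 and 4.* Let $\sum_{\beta\in\Lambda}\beta<\infty$. Given $M$ and $\eta$, choose $0<\mu\le1$ with $2\mu M^2\sum_{\beta\in\Lambda}\beta\le\eta^2$. Let $Ss=\mu(s-M)$, so that
$$J_\beta^Ss=\frac{s+\beta\mu M}{1+\beta\mu}.$$
For $\Lambda_0=\{\beta_1,\dots,\beta_N\}$ define $g,w\in\mathbb R^N$ by
$$g_j=\sqrt{2/\beta_j},\qquad w_j=(-1)^{j-1}M\sqrt{2\mu\beta_j}.$$
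Let $D$ be the upper triangular matrix with $D_{jj}=1/\beta_j$ and $D_{jk}=g_jg_k$ for $j<k$. Then $\langle Dy,y\rangle=\frac12\langle g,y\rangle^2$ for all $y$. Put
$$S'(s,y)=\big(\mu s+\sqrt\mu\,\langle g,y-w\rangle,\ D(y-w)\big).$$
The quadratic form of its linear part is $\mu s^2+\sqrt\mu\,s\langle g,y\rangle+\frac12\langle g,y\rangle^2\ge0$, so $S'$ is maximal monotone. The linear part is triangular with positive diagonal. Hence the only zero is $(0,w)$, and $\|w\|\le\eta$ by the choice of $\mu$.

The first coordinate of $J_\beta^{S'}(s,0)$ is
$$\frac{s+\beta\sqrt\mu\,\langle\xi,w\rangle}{1+\beta\mu},\qquad\text{where }\ \xi=(I+\beta D^{\mathsf T})^{-1}g .$$
To compute $\langle\xi,w\rangle$, set $\pi_k=1-\beta\sum_{j\le k}g_j\xi_j$, with $\pi_0=1$. The $k$th equation for $\xi$ reads $(1+\beta/\beta_k)\xi_k=g_k\pi_{k-1}$. It follows that
$$\pi_k=\pi_{k-1}\frac{\beta_k-\beta}{\beta_k+\beta},\qquad \xi_kw_k=\sqrt\mu\,M\big((-1)^{k-1}\pi_{k-1}-(-1)^k\pi_k\big).$$
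Summing over $k$ gives
$$\langle\xi,w\rangle=\sqrt\mu\,M\Big(1-\prod_{j=1}^N\frac{\beta-\beta_j}{\beta+\beta_j}\Big). \tag{11}$$
The product vanishes for $\beta\in\Lambda_0$. This proves (4), so we have an $(M,\eta)$-decoy.

The operators (5) built from these decoys are affine. Suppose in addition that $\Lambda$ is finite. The linear parts of $S$ and $S'$ have norm at most $1+\|g\|+\|g\|^2$, where $\|g\|^2\le2\sum_{\beta\in\Lambda}\beta^{-1}$. This bound is independent of $M$, $\eta$ and $\Lambda_0$, so the operators (5) then belong to the class of row 3. Lemma 2 with $\sigma=1$ settles both rows.

*Step 6: Necessity in row 5.* Let $L=1+\sup\Lambda<\infty$. Given $M$ and $\eta$, put $\varepsilon=\eta/(4L)$ and $\mu=\varepsilon\eta/(4M)$. Consider the convex functions
$$\varphi(s)=\mu|s-M|,\qquad \psi_1(s,y)=\varphi(s)-\varepsilon y,$$
$$\psi_2(s,y)=\mu|s|+\frac\varepsilon4|y-\eta|-\frac34\varepsilon\eta,\qquad \psi=\max\{\psi_1,\psi_2\}.$$
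All of them are $\eta$-Lipschitz. The only minimizer of $\psi_2$ is $(0,\eta)$, and $\psi_1=\psi_2$ at this point. So $(0,\eta)$ is also the only minimizer of $\psi$. In the strip $0\le y\le\eta/4$ we have
$$\psi_1-\psi_2\ge-\mu M-\frac{\varepsilon\eta}4-\frac{\varepsilon\eta}4+\frac34\varepsilon\eta=0 .$$

For $0<\gamma\le L$, the proximal point $J_\gamma^{\partial\psi_1}(s,0)=(J_\gamma^{\partial\varphi}s,\gamma\varepsilon)$ lies in this strip. Since $\psi\ge\psi_1$ everywhere, with equality at that point, it is also the proximal point for $\psi$:
$$J_\gamma^{\partial\psi}(s,0)=(J_\gamma^{\partial\varphi}s,\ \gamma\varepsilon)\qquad(s\in\mathbb R,\ 0<\gamma\le L). \tag{12}$$

Now let $S=I-J_1^{\partial\varphi}$ and $S'=I-J_1^{\partial\psi}$, the gradients of the Moreau envelopes of $\varphi$ and $\psi$. These maps are 1-Lipschitz, their values have norm at most $\eta$, and their only zeros are $M$ and $(0,\eta)$, respectively. For any maximal monotone $C$, the resolvent of $I-J_1^C$ with step size $\beta$ is
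$$\frac1{1+\beta}I+\frac\beta{1+\beta}J^C_{1+\beta}.$$
Therefore (12) gives (4) for all $\beta\in\Lambda$, and we have an $(M,\eta)$-decoy.

Let $A$ be an operator (5) built from these decoys. Each block is the gradient of a convex function with a 1-Lipschitz gradient. Normalize each of these functions to have minimum zero. It is then at most half the squared distance to a minimizer, so the sum $f$ of the functions is finite on $H$. Adding the corresponding inequalities for the blocks gives
$$0\le f(x+h)-f(x)-\langle Ax,h\rangle\le\tfrac12\|h\|^2\qquad(x,h\in H).$$
Thus $f$ is convex and $A=\nabla f$. The map $A$ is 1-Lipschitz because each block is. Lemma 2 with $\sigma=1$ completes the proof. □

## 3 Concluding remarks

The failure in row 5 is not caused by large errors. The same construction makes the truncation errors tend to zero in norm, which is the setting of the question in [4].

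**Corollary 1** *Let $\Lambda$ be bounded and $u,x_0\in H$. Suppose that a deterministic rule for algorithm (2) chooses $\beta_n\in\Lambda$ and $m_n\ge1$ from the vectors $Q_{m_j}J_{\beta_j}x_j$ with $j<n$, and chooses $\alpha_n\in[0,1]$ from those with $j\le n$. Suppose also that $\{m_n\}$ is always nondecreasing and tends to infinity.*

*Then there is a convex function $f$, with a 1-Lipschitz gradient and at least one minimizer, such that for $A=\nabla f$ the errors (3) tend to zero in norm, but $\{x_n\}$ does not converge weakly to a minimizer of $f$.*

*Proof* The algorithm is a $\Lambda$-method. Apply Lemma 2 with $\sigma=0$ and the decoys of Step 6. This gives $A=\nabla f$ for which convergence fails.

The $k$th block of $A$ takes its values in a finite-dimensional ball of radius $2^{-k}$ about the origin. Hence the range of $A$ lies in a compact set $Y$. For $n\ge1$ we have
$$J_{\beta_n}x_n\in x_n-\beta_nY,\qquad (I-Q_{m_n})x_n=\alpha_{n-1}(I-Q_{m_n})u .$$
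Since $Q_m\to I$ uniformly on compact sets,
$$\|e_n\|\le\|(I-Q_{m_n})u\|+(\sup\Lambda)\,\sup_{y\in Y}\|(I-Q_{m_n})y\|\to0 .$$
□

This does not contradict [13, 15]. It shows that their hypotheses on the errors cannot be secured from the computed coordinates. One nonlinear measurement per iteration would change the picture. If $\|J_{\beta_n}x_n\|$ were known, one could increase $m_n$ until $\|e_n\|\le2^{-n}$. By [13], algorithm (2) with $\alpha_n=1/(n+2)$ and a single step size would then converge strongly for every maximal monotone operator with a zero.

An a priori bound on the solution does not restore strong convergence. Run the proof of Lemma 2 with $\sigma=1$ and $(1,2^{-k})$-decoys. Every operator (5) then has its unique zero in the ball of radius 2 about the origin. Inequality (6) becomes $\langle x_{n_k},f_k\rangle>1/2$. As the $f_k$ are orthonormal, this rules out strong convergence. So the conditions in the table remain necessary for strong convergence when this bound is known.

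For bounded $\Lambda$, the condition in row 4 says that the points $1/\beta$, $\beta\in\Lambda$, violate the Blaschke condition in the right half-plane. Indeed, the same Blaschke product appears in (9), where it gives the method, and in (11), where it gives the counterexample. The methods of Steps 2 and 3 assume exact measurements, and the coefficients $c_j$ may be very large. They show that the conditions are sharp, and we make no claim about their efficiency.

All our lower bounds concern deterministic methods, since the hidden directions must be exactly orthogonal to the earlier queries. We leave open whether a randomized method, with bounded step sizes and arbitrary random vectors $z_n$ and $v_n$, can converge strongly with probability one for every maximal monotone operator with a zero.
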